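\documentclass[acmsmall,nonacm]{acmart}

\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\usepackage{enumitem}

\newcommand{\ew}{\mathsf{ew}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\gout}{g_{\mathsf{out}}}
\newcommand{\heq}{h_{\mathsf{eq}}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Width-Minimal Datalog Adornments via Saturated Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fattebert, Jiang, Koch, Pichler, and Wang (PODS 2026) bound the output of a safe, positive datalog program by adorning its IDB predicates with conjunctive queries. Their central result is that their algorithm, run with the relaxation that forgets non-output variables, gives every IDB predicate the least integral edge-cover width among all equivalent EDB-bounded programs. We give a short, self-contained proof of this result, including the correctness of the algorithm. The proof uses no proof trees. It rests on the observation that the relaxation loses nothing on databases that we call saturated. The same argument shows that the fractional edge-cover width $w$ is minimal as well. With the AGM bound, it also shows that, for a fixed program, an IDB relation that is not always empty has worst-case size $\Theta(N^w)$ on databases with at most $N$ facts.
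\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

A query optimizer needs to know how large a result can become. For joins, edge covers answer this question~\cite{AGM}. For a recursive predicate, one can first look for an \emph{envelope}, that is, a finite union of conjunctive queries that contains the predicate on every database~\cite{Chaudhuri,CK}, and then cover the queries in the envelope. The quality of the bound depends on the envelope, and tight envelopes cannot be computed in general~\cite{Chaudhuri}.

Fattebert, Jiang, Koch, Pichler, and Wang~\cite{FJKPW} showed that one can nevertheless compute bounds of optimal \emph{width}. Their algorithm inlines rules bottom-up and, after each step, relaxes the resulting query by forgetting its non-output variables. The relaxed queries become adornments of the IDB predicates. The output is an EDB-bounded program equivalent to the input \cite[Theorem~3.13]{FJKPW}. Their central result says that no other such program gives any predicate a smaller integral edge-cover width \cite[Theorem~5.8]{FJKPW}.

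This paper gives a simpler proof of both statements, for all safe, positive programs, with constants and repeated variables allowed. Transitive closure already shows the difficulty and our way around it.

\begin{example}
\label{ex:tc}
For the program
\[
\TC(x,y) \gets e(x,y), \qquad\qquad \TC(x,y) \gets \TC(x,z), e(z,y),
\]
the algorithm produces, among others, the adornment $\TC(x,y) \gets e(x,\_), e(\_,y)$, of width $2$. To rule out a smaller width, we need a database on which $\TC(a,b)$ is derived although no single fact contains both $a$ and $b$. The canonical database $\{e(a,c), e(d,b)\}$ of the adornment does not serve, because the relaxation has forgotten how the two edges were connected.

There is no need to remember this connection. Take one extra constant $*$, and let the database consist of \emph{all} edges within $\{a,*\}$ and \emph{all} edges within $\{b,*\}$. Every forgotten variable can now take the value $*$, so $\TC(a,b)$ is derived. Still, no fact contains both $a$ and $b$.
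\end{example}

We call this enlargement of a database \emph{saturation}. On a saturated database, relaxing a query does not change its answers. The algorithm then amounts to plain inlining, so every answer of an adornment is derived by the program. In particular, the program derives the head of an adornment from the saturation of its body. Any envelope must produce this tuple too, and in doing so it supplies an edge cover of the adornment.

The only earlier proof that we know of, in \cite[Appendix~A.1]{FJKPW}, reconstructs the forgotten joins. It introduces proof trees with variables and shows that every adornment is the relaxation of the leaves of such a tree. This requires a case analysis showing that removing redundant atoms after every step has the same effect as removing them once at the end. Minimum covers are then transferred from the adornment to the leaves. Saturation makes all of these steps unnecessary, because our witness database is read off the adornment alone. We also replace the two proof-tree inductions in the correctness proof of~\cite{FJKPW} by two short checks that an interpretation is a model.

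The argument applies equally to integral and fractional covers. It therefore extends the minimality theorem to fractional width, for which it is not claimed in~\cite{FJKPW}. As a consequence of saturation, we also obtain that the fractional width is the exact exponent of the worst-case output size of a fixed predicate that is not always empty.

Several ingredients come from earlier work. The framework and the algorithm are those of~\cite{FJKPW}. So is the final step of testing a competing bound on a database of frozen variables, a method that goes back to Chandra and Merlin~\cite{CM}. The saturation of the empty database is Marnette's critical instance~\cite{Marnette}, and saturation in general places such an instance around every fact. Optimality theorems of a similar kind are known for datalog type inference~\cite{dMSAV,SdM}. We recall from that line of work the general idea of enlarging a database until an approximation becomes exact. None of these results is used in our proofs.

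\smallskip

The rest of the paper has three parts:
\begin{itemize}[leftmargin=*]
\item Section~\ref{sec:preliminaries} fixes notation and states the two textbook facts on which the main proof relies.
\item Section~\ref{sec:adorned} describes the algorithm and proves it correct.
\item Section~\ref{sec:bounds} introduces saturated databases, proves the minimality theorem (Theorem~\ref{thm:minimal}), and derives the size bound.
\end{itemize}

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Datalog}
We fix a finite set of extensional (EDB) predicates and an infinite set of constants. A \emph{fact} is a ground EDB atom, and a \emph{database} is a finite set of facts. A \emph{program} is a finite set of rules
\begin{equation}
\label{eq:rule}
R : \quad q(\bar s) \gets p_1(\bar s_1), \dots, p_\lambda(\bar s_\lambda), \cE,
\end{equation}
where $q, p_1, \dots, p_\lambda$ are intensional (IDB) predicates, $\lambda \geq 0$, and $\cE$ is a set of EDB atoms. Arguments are variables or constants. Each underscore ``$\_$'' stands for a variable that occurs nowhere else. Rules are \emph{safe}: each head variable occurs in the body.

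A rule with $\lambda = 0$ is a \emph{conjunctive query} (CQ). Its body may be empty if its head is ground. A \emph{match} of a CQ in a database $D$ is a ground substitution that maps its body into $D$.

\paragraph{Models}
Given a rule $R$ as in~\eqref{eq:rule}, a database $D$, and relations $S_1, \dots, S_\lambda$, let
\[
R_D[S_1, \dots, S_\lambda] = \{\, \nu(\bar s) \mid \nu \text{ is a ground substitution, } \nu(\cE) \subseteq D, \text{ and } \nu(\bar s_i) \in S_i \text{ for all } i \,\}.
\]
We say that $\nu$ \emph{witnesses} the tuple $\nu(\bar s)$. This set is monotone in every $S_i$. For a CQ $\rho$, it is the set of answers of $\rho$, which we denote by $\rho(D)$.

An assignment $I$ of relations to the IDB predicates is a \emph{model} of a program $\Pi$ over $D$ if $R_D[I(p_1), \dots, I(p_\lambda)] \subseteq I(q)$ for every rule $R$ of $\Pi$. The relations $\sem{q(\Pi,D)}$ computed by $\Pi$ form the \emph{least} model: they form a model and are contained in every model~\cite[Chapter~12]{AHV}.

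\paragraph{Unification}
A substitution $\nu$ \emph{unifies} the pairs of tuples $(\bar s_1, \bar v_1), \dots, (\bar s_\lambda, \bar v_\lambda)$ if $\nu(\bar s_i) = \nu(\bar v_i)$ for all $i$. If the pairs have a unifier, they have a \emph{most general unifier} (mgu) $\sigma$. It introduces no new constants, and every unifier has the form $\theta \circ \sigma$ for some substitution $\theta$~\cite{MM}.

\section{EDB-Bounded Programs and Their Construction}
\label{sec:adorned}

In this section, we restate the framework of~\cite{FJKPW} and prove that its algorithm is correct. All reasoning about the meaning of unifiers is confined to Lemma~\ref{lem:step}.

\subsection{Basic Definitions}

\begin{definition}[EDB-adorned program]
An \emph{adornment} of an IDB predicate $q$ is a CQ $\rho$ with head predicate $q$ and no constants in its body. Adornments that differ only by a renaming of variables are identified. A program is \emph{EDB-adorned} if each of its IDB atoms has the form $q_\rho(\bar t)$, where $\rho$ is an adornment of $q$ and $q(\bar t)$ is an instance of the head of $\rho$.
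\end{definition}

Each $q_\rho$ is a predicate symbol of its own. The adornment is meant to be an upper bound on the corresponding relation.

\begin{definition}[equivalent EDB-bounded program]
\label{def:bounded}
An EDB-adorned program $\Pi'$ is \emph{EDB-bounded} if $\sem{q_\rho(\Pi',D)} \subseteq \rho(D)$ for all its IDB predicates $q_\rho$ and all databases $D$. It is \emph{equivalent} to a program $\Pi$ if
\[
\sem{q(\Pi,D)} = \bigcup_\rho \, \sem{q_\rho(\Pi',D)}
\]
for all IDB predicates $q$ of $\Pi$ and all databases $D$.
\end{definition}

In~\cite{FJKPW}, the bound $\rho(D)$ is imposed separately on the tuples derived by each rule with head predicate $q_\rho$. This is the same condition, since these tuples together make up $\sem{q_\rho(\Pi',D)}$.

\subsection{Construction of the Adorned Program}

Repeated inlining can produce infinitely many CQs. The following relaxation leaves only finitely many.

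\begin{definition}[the relaxation $\gout$]
Given a CQ $\rho_0$, the CQ $\gout(\rho_0)$ has the same head. Its body is obtained by writing ``$\_$'' for every body argument that is not a head variable, merging identical atoms, and then deleting the redundant ones. An atom is \emph{redundant} if it has no head variable, or if it arises from another atom of the body by turning further arguments into ``$\_$''.
\end{definition}

Two properties are immediate from the definition:
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item\label{G1} $\rho_0(D) \subseteq \gout(\rho_0)(D)$ for every database $D$.
\item\label{G2} If a body atom of $\rho_0$ contains head variables, then a single body atom of $\gout(\rho_0)$ contains all of them.
\end{enumerate}

Algorithm~\ref{alg:adorn} is Algorithm~1 of~\cite{FJKPW} with the parameters used in their minimality theorem: the relaxation $\gout$, and the membership check $\heq$, which tests equality up to renaming. From now on, $\Pi$ is an arbitrary program and $\Pi'$ is the output of the algorithm on $\Pi$.

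\begin{algorithm}
\caption{The adornment algorithm of~\cite{FJKPW}, with $\gout$ and $\heq$}
\label{alg:adorn}
\Input{a program $\Pi$}
\Output{an EDB-adorned program $\Pi'$}
$\Pi' := \emptyset$\;
\Repeat{$\Pi'$ no longer changes}{
  \ForEach{$R \in \Pi$ as in~\eqref{eq:rule} and $\rho_1, \dots, \rho_\lambda$ such that each $(p_i)_{\rho_i}$ heads a rule of $\Pi'$}{
    write $\rho_i$ as $p_i(\bar v_i) \gets \cB_i$, renamed so that no two of $R, \rho_1, \dots, \rho_\lambda$ share a variable\;
    \If{the pairs $(\bar s_1, \bar v_1), \dots, (\bar s_\lambda, \bar v_\lambda)$ have an mgu $\sigma$}{
      $\rho_0 := \big(\, q(\sigma(\bar s)) \gets \sigma(\cB_1), \dots, \sigma(\cB_\lambda), \sigma(\cE) \,\big)$\;
      $\rho := \gout(\rho_0)$\;
      $R' := \big(\, q_\rho(\sigma(\bar s)) \gets (p_1)_{\rho_1}(\sigma(\bar s_1)), \dots, (p_\lambda)_{\rho_\lambda}(\sigma(\bar s_\lambda)), \sigma(\cE) \,\big)$\;
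      add $R'$ to $\Pi'$, unless $\Pi'$ contains it up to renaming\;
    }
  }
}
\Return{$\Pi'$}
\end{algorithm}

All rules built by the algorithm are safe. Indeed, a variable of $\sigma(\bar s)$ occurs in $\sigma(\cE)$ or in some $\sigma(\bar s_i) = \sigma(\bar v_i)$. In the latter case it occurs in $\sigma(\cB_i)$, because $\rho_i$ is safe by induction. So $R'$ and $\rho_0$ are safe, and $\rho$ is safe by~\ref{G2}. The equations $\sigma(\bar s_i) = \sigma(\bar v_i)$ also show that $\Pi'$ is EDB-adorned.

The algorithm terminates. It uses only constants of $\Pi$, and the body of each $\rho$ is a set of atoms over its head variables and ``$\_$''. Hence there are finitely many possible adornments. As $R'$ is no longer than $R$, there are also finitely many possible rules $R'$ up to renaming.

\subsection{Equivalence with the Original Program}

We first record what one step of the algorithm means on a database.

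\begin{lemma}
\label{lem:step}
Let $R, \rho_1, \dots, \rho_\lambda$ be chosen as in Algorithm~\ref{alg:adorn}, let $D$ be a database, and let $\bar S = (S_1, \dots, S_\lambda)$ with $S_i \subseteq \rho_i(D)$ for all $i$. If $R_D[\bar S]$ is nonempty, then the mgu $\sigma$ exists. Whenever $\sigma$ exists,
\[
\textup{(a)}\ \ R_D[\bar S] = R'_D[\bar S]
\qquad\text{and}\qquad
\textup{(b)}\ \ R_D[\rho_1(D), \dots, \rho_\lambda(D)] = \rho_0(D).
\]
\end{lemma}

\begin{proof}
Let $\nu$ witness $\bar t \in R_D[\bar S]$. Since $\nu(\bar s_i) \in \rho_i(D)$, some match of $\rho_i$ sends $\bar v_i$ to $\nu(\bar s_i)$. The rules share no variables, so we may assume that $\nu$ agrees with all these matches. That is, $\nu(\cB_i) \subseteq D$ and $\nu(\bar v_i) = \nu(\bar s_i)$ for all $i$. Thus $\sigma$ exists and $\nu = \theta \circ \sigma$ for some $\theta$. This $\theta$ witnesses both $\bar t \in R'_D[\bar S]$ and $\bar t \in \rho_0(D)$. We obtain ``$\subseteq$'' in~(a) and, taking $S_i = \rho_i(D)$, in~(b).

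Conversely, if $\theta$ witnesses $\bar t \in R'_D[\bar S]$, then $\theta \circ \sigma$ witnesses $\bar t \in R_D[\bar S]$. If $\theta$ witnesses $\bar t \in \rho_0(D)$, then $\nu = \theta \circ \sigma$ maps $\cE$ and all $\cB_i$ into $D$. Hence $\nu(\bar s_i) = \nu(\bar v_i) \in \rho_i(D)$, and $\nu$ witnesses $\bar t \in R_D[\rho_1(D), \dots, \rho_\lambda(D)]$.
\end{proof}

Correctness now follows by exhibiting one model of each program.

\begin{theorem}[{\cite[Theorem~3.13]{FJKPW}}]
\label{thm:equivalent}
The program $\Pi'$ is EDB-bounded and equivalent to $\Pi$.
\end{theorem}

\begin{proof}
Fix $D$, and abbreviate $\sem{q(\Pi,D)}$ to $\sem{q}$ and $\sem{q_\rho(\Pi',D)}$ to $\sem{q_\rho}$.

\paragraph{A model of $\Pi'$}
Put $I(q_\rho) = \sem{q} \cap \rho(D)$. Consider a rule $R'$ of $\Pi'$ together with the step that produced it, and let $S_i = I((p_i)_{\rho_i})$. By Lemma~\ref{lem:step}, monotonicity, and~\ref{G1},
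\[
R'_D[\bar S] = R_D[\bar S] \subseteq R_D\big[\sem{p_1}, \dots, \sem{p_\lambda}\big] \cap \rho_0(D) \subseteq \sem{q} \cap \rho(D).
\]
So $I$ is a model of $\Pi'$, and therefore $\sem{q_\rho} \subseteq \sem{q} \cap \rho(D)$. This proves that $\Pi'$ is EDB-bounded and that $\bigcup_\rho \sem{q_\rho} \subseteq \sem{q}$.

\paragraph{A model of $\Pi$}
Put $J(q) = \bigcup_\rho \sem{q_\rho}$. Let $R$ be a rule of $\Pi$ and let $\bar t \in R_D[J(p_1), \dots, J(p_\lambda)]$. There are adornments $\rho_i$ such that $\bar t \in R_D[\bar S]$ for $S_i = \sem{(p_i)_{\rho_i}}$, and we have just seen that $S_i \subseteq \rho_i(D)$. By Lemma~\ref{lem:step}, the choice $R, \rho_1, \dots, \rho_\lambda$ yields a rule $R'$ with $\bar t \in R'_D[\bar S]$. As the algorithm has stopped, $\Pi'$ contains $R'$ up to renaming, so $\bar t \in J(q)$. Thus $J$ is a model of $\Pi$, and $\sem{q} \subseteq \bigcup_\rho \sem{q_\rho}$.
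\end{proof}

\section{Optimal Bounds on IDB Relations}
\label{sec:bounds}

By Theorem~\ref{thm:equivalent}, the adornments of $q$ bound $q$ from above. In this section, we identify databases on which this bound is exact and use them to prove that its width is minimal.

\subsection{Saturated Databases}

We begin with an example of what $\gout$ forgets.

\begin{example}
The rule $q(x,y) \gets e(x,y), e(x,z), d(z,z,0)$ is relaxed to $q(x,y) \gets e(x,y)$. On the database $\{e(a,b)\}$, only the relaxed rule returns $(a,b)$. If we add the facts $e(a,*)$ and $d(*,*,0)$, the original rule returns $(a,b)$ too, with $z$ mapped to $*$. Apart from $*$ and the program constant $0$, each added fact uses only constants that already occurred together in one fact.
\end{example}

Saturation adds all facts of this kind at once. Fix a constant $*$, and let $W$ consist of $*$ and the constants of $\Pi$.

\begin{definition}[saturation]
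\label{def:saturation}
The \emph{saturation} $D^+$ of a database $D$ is the set of all facts whose constants outside $W$, if there are any, occur together in a single fact of $D$. We call $D$ \emph{saturated} if $D^+ = D$.
\end{definition}

Clearly, $D^+$ is finite, contains $D$, and is saturated. The next lemma is the heart of the proof.

\begin{lemma}
\label{lem:exact}
If $D$ is saturated, then $\rho(D) \subseteq \sem{q(\Pi,D)}$ for every IDB predicate $q_\rho$ of $\Pi'$.
\end{lemma}

\begin{proof}
Consider the step of Algorithm~\ref{alg:adorn} that first produces $\rho = \gout(\rho_0)$. We claim that $\rho(D) \subseteq \rho_0(D)$.

Let $\nu$ be a match of $\rho$ in $D$. Let $\nu_0$ agree with $\nu$ on the head variables and send all other variables to $*$. Take a body atom $A$ of $\rho_0$. Since the constants of $\rho_0$ belong to $W$, every constant of $\nu_0(A)$ outside $W$ equals $\nu(x)$ for a head variable $x$ in $A$. If there are such constants, then by~\ref{G2} they all occur in the fact $\nu(B) \in D$ for a single body atom $B$ of $\rho$. In either case, $\nu_0(A) \in D^+ = D$. So $\nu_0$ is a match of $\rho_0$ that gives the same answer as $\nu$, which proves the claim.

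The adornments $\rho_1, \dots, \rho_\lambda$ were produced before $\rho$, so we may assume by induction that the lemma holds for them. The claim and Lemma~\ref{lem:step}(b) then give
\begin{align*}
\rho(D) \subseteq \rho_0(D) &= R_D[\rho_1(D), \dots, \rho_\lambda(D)] \\
&\subseteq R_D\big[\sem{p_1(\Pi,D)}, \dots, \sem{p_\lambda(\Pi,D)}\big] \subseteq \sem{q(\Pi,D)}. \qedhere
\end{align*}
\end{proof}

\subsection{Edge-Cover Width}

\begin{definition}[edge-cover width]
A \emph{fractional edge cover} of a CQ $\rho$ assigns a weight $c(B) \geq 0$ to each body atom $B$, such that $\sum_{B \ni x} c(B) \geq 1$ for every head variable $x$. The cover is \emph{integral} if all weights are integers. The (integral or fractional) \emph{edge-cover width} $\ew(\rho)$ is the least total weight of an (integral or fractional) edge cover.

For an EDB-adorned program $\Pi''$, we let $\ew_{\Pi''}(q)$ be the maximum of $\ew(\rho)$ over the predicates $q_\rho$ of $\Pi''$. A maximum over the empty set is $0$.
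\end{definition}

In~\cite{FJKPW}, weights are also required to be at most $1$. This gives the same widths, because a larger weight can be lowered to $1$.

An \emph{envelope} of $q$ is a finite set $U$ of CQs such that $\sem{q(\Pi,D)} \subseteq \bigcup_{\tau \in U} \tau(D)$ for all databases $D$. We compare $\Pi'$ with arbitrary envelopes. The integral case of the last assertion below is \cite[Theorem~5.8]{FJKPW}.

\begin{theorem}
\label{thm:minimal}
Let $\Pi$ be a program, let $\Pi'$ be the output of Algorithm~\ref{alg:adorn} on $\Pi$, and let $q$ be an IDB predicate of $\Pi$. For both integral and fractional width, every envelope $U$ of $q$ satisfies
\[
\ew_{\Pi'}(q) \leq \max_{\tau \in U} \ew(\tau).
\]
In particular, $\ew_{\Pi'}(q) \leq \ew_{\Pi''}(q)$ for every EDB-bounded program $\Pi''$ equivalent to $\Pi$.
\end{theorem}

\begin{proof}
Let $\rho$ be an adornment of $q$ in $\Pi'$, with head $q(\bar v)$ and set of head variables $X$. We may assume $X \neq \emptyset$, since otherwise $\ew(\rho) = 0$. We find some $\tau \in U$ with $\ew(\rho) \leq \ew(\tau)$.

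Regard the elements of $X$ as distinct constants that occur neither in $W$ nor in $U$. Let $D$ be the body of $\rho$ with $*$ in place of every ``$\_$''. By Lemma~\ref{lem:exact},
\[
\bar v \in \rho(D^+) \subseteq \sem{q(\Pi,D^+)}.
\]
Hence some $\tau \in U$ has a match $\nu$ in $D^+$ that gives the answer $\bar v$. By Definition~\ref{def:saturation}, for each body atom $A$ of $\tau$ we can choose a body atom $\varphi(A)$ of $\rho$ that contains all elements of $X$ occurring in $\nu(A)$.

Take an optimal edge cover $c$ of $\tau$ and move the weight of each $A$ to $\varphi(A)$. That is, set $c'(B) = \sum_{A :\, \varphi(A) = B} c(A)$. This preserves the total weight and integrality. Each $x \in X$ occurs in $\bar v$ and is not a constant of $\tau$, so $x = \nu(y)$ for a head variable $y$ of $\tau$. Whenever $A$ contains $y$, the atom $\varphi(A)$ contains $x$. Therefore
\[
\sum_{B \ni x} c'(B) \;\geq\; \sum_{A \ni y} c(A) \;\geq\; 1.
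\]
Thus $c'$ is an edge cover of $\rho$, and $\ew(\rho) \leq \ew(\tau)$.

For the last assertion, the adornments of $q$ in $\Pi''$ form an envelope of $q$ by Definition~\ref{def:bounded}.
\end{proof}

By Theorem~\ref{thm:equivalent}, the adornments of $q$ in $\Pi'$ themselves form an envelope. So $\ew_{\Pi'}(q)$ is the least width of any envelope of $q$. It depends only on the query $D \mapsto \sem{q(\Pi,D)}$, and it cannot be lowered by starting from another program that computes the same query.

\subsection{Size Bounds}

The proof of the main theorem is complete. We close by showing that the upper bound $O(N^w)$ of~\cite{FJKPW} is attained for every program.

We use the AGM bound~\cite{AGM} in the following form. Suppose that relations $T_1, \dots, T_m$ carry weights $c_j \geq 0$ and that, for each attribute, the relations with that attribute have total weight at least $1$. Then their natural join has at most $\prod_j |T_j|^{c_j}$ tuples. For the lower bound, we saturate the product databases of~\cite{AGM}.

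\begin{corollary}
\label{cor:size}
Fix a program $\Pi$ and an IDB predicate $q$ that is nonempty on some database. Let $w$ be the fractional width $\ew_{\Pi'}(q)$. The maximum of $|\sem{q(\Pi,D)}|$ over databases $D$ with at most $N$ facts is $\Theta(N^w)$ as $N \to \infty$, with constants depending on $\Pi$.
\end{corollary}

\begin{proof}
The body atoms of an adornment $\rho$ of $q$ in $\Pi'$ share only head variables. So the answers of $\rho$ correspond to the tuples of a join over these variables, with one relation of size at most $N$ per atom. The AGM bound gives $|\rho(D)| \leq N^w$, and this also holds if $\rho$ has no head variables. The upper bound follows from Theorem~\ref{thm:equivalent} by summing over the finitely many adornments.

For the lower bound, $q$ has an adornment by Theorem~\ref{thm:equivalent}. Choose one, $\rho$, of width $w$, with set of head variables $X$. Linear programming duality gives numbers $a_x \geq 0$ for $x \in X$ such that $\sum_{x \in X} a_x = w$, and such that the $a_x$ of the head variables in any one body atom sum to at most $1$. For an integer $n \geq 1$, let each $x$ range over $\lceil n^{a_x} \rceil$ constants, replace every ``$\_$'' by $*$, and let $D_n$ consist of all resulting instances of the body atoms of $\rho$.

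Each body atom contributes at most $2^{|X|} n$ facts, and $|\rho(D_n)| \geq n^w$. Saturation adds a bounded number of facts per fact of $D_n$, together with the facts over $W$. Hence $|D_n^+| \leq Kn$ for a constant $K \geq 1$ that depends only on $\Pi$ and the fixed EDB schema. By Lemma~\ref{lem:exact}, $\rho(D_n) \subseteq \rho(D_n^+) \subseteq \sem{q(\Pi,D_n^+)}$. Taking $n = \lfloor N/K \rfloor$ for $N \geq K$ finishes the proof.
\end{proof}

Since Algorithm~\ref{alg:adorn} terminates and each fractional width is the value of a linear program, the exponent $w$ can be computed from $\Pi$.

\end{document}
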